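# Limits of Advantage-Based Step-Level Policy Optimization with an Offline Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Advantage Policy Optimization (DAPO) trains a critic on rollouts of a reference model and then updates each reasoning step using the critic's advantages. Its improvement theorem assumes an exact critic. We study how far this guarantee extends to a learned critic, for a single update in deterministic step-level MDPs with binary rewards. Let $p$ be the reference accuracy, $H$ the horizon and $\varepsilon$ the critic's excess cross-entropy on reference rollouts.

We consider all update rules that see only the reference probabilities and estimated advantages at the current state, and that make no change when those advantages vanish. When $H\ge p^{-4}$ and $\log H=o(\log(1/\varepsilon))$, the best worst-case accuracy of such a rule is
$$(1+o(1))\,(1-\varepsilon^{4p}).$$
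This is asymptotically the pass@$N$ of the reference model for $N=4\log(1/\varepsilon)$. One task and one critic limit all rules simultaneously, and an explicit rule attains the constant 4. In the same regime, tuned DAPO guarantees $(1-o(1))(1-\varepsilon^{p})$.

On long tasks, these rules therefore need $\varepsilon\le e^{-\Omega(1/p)}$ to guarantee accuracy $1/2$. A known update that also uses the level of the critic needs only $\varepsilon$ of order $p/H$.

## 1 Introduction

Reinforcement learning for the reasoning of large language models usually receives one bit of reward, at the end of a long response. A critic that predicts the success probability of each prefix turns this bit into a signal at every step. DAPO, proposed by Liu et al. [1], uses such a critic in two stages. It first fits the critic by cross-entropy on rollouts of the reference model. It then regresses the log policy ratio on the estimated advantages. Liu et al. prove that, with exact advantages, the resulting policy is at least as good as the reference for every KL coefficient $\beta$ and every exploratory training distribution.

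A learned critic, however, is only known to be accurate on the distribution it was trained on, and the update moves the policy away from that distribution. One might hope to control this shift by tuning $\beta$, by clipping or normalizing the advantages, or by skipping states with a small advantage gap.

We show that all these choices face the same limit, because advantages do not reveal how likely the current prefix is to succeed. An update must push hard at low values in order to rescue a difficult problem. A rule that sees only advantages keeps pushing equally hard after the rescue, and it leaves the region where the critic is reliable. Our contributions, all for one update with binary rewards, are as follows.

- We construct one task and one critic on which every advantage rule multiplies the accuracy by only $O(\log(1/(p\varepsilon)))$ (Theorem 3.3). The critic never reverses the order of two actions. It merely becomes constant on an $\varepsilon$-fraction of reference trajectories.
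- We prove matching guarantees. For long horizons and sufficiently small $\varepsilon$, DAPO is optimal among advantage rules up to a constant factor, and an explicit rule attains the sharp asymptotic value $1-\varepsilon^{4p}$ (Theorem 3.6).
- We show that the monotonic improvement of DAPO can fail completely at a critic error of $e^{-\Omega(1/\beta)}$ (Theorem 3.7).
- We prove an exponential separation in data. If the critic is chosen from a realizable class, advantage rules can require $e^{\Omega(1/p)}$ reference rollouts where the value-proportional update requires $O(p^{-4})$ (Theorem 4.2).

### 1.1 Related Work

**Advantage regression.** At each state, DAPO solves
$$\min_{\pi}\ \mathbb E_{a\sim\nu(\cdot|s)}\Big[\Big(\frac1\beta\hat A(s,a)-\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}\Big)^2\Big].\tag{1.1}$$
In the bandit setting with $\nu=\pi_{\rm ref}$, Xu et al. [2] solve this problem with the Lambert $W$ function and show that it carries an implicit $\chi^2$ penalty. Sakhi et al. [3] interpret such updates as pessimistic. Theorem 3.3 bounds what any pessimism computed from the local advantages can achieve over many steps.

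**Value-guided generation.** Controlled decoding [4] and value augmented sampling [5] use
$$\pi(a|s)\propto\pi_{\rm ref}(a|s)\exp(\hat A(s,a)/\beta).$$
The closest negative result is that of Zhou et al. [6]. They show that this rule can have suboptimal reward or a large KL divergence. They also point out that an offline critic may be inaccurate on the guided distribution, and they collect data online for this reason.

The value-proportional update reweights $\pi_{\rm ref}$ by the value of the next state. It is Doob's $h$-transform and is used in FUDGE [7]. Rohatgi et al. [8] show that it amplifies critic errors over the horizon, and they mitigate this by backtracking. They also show that some reward-maximizing searches can do worse than sampling, even with exact values. These negative results concern particular algorithms. Ours covers every advantage rule and has a matching guarantee.

**Inexact policy improvement.** Classical analyses charge the critic error a distribution mismatch coefficient [9, 10]. One-step offline improvement is studied in [11], and a recent fixed-critic bound [12] assumes that the critic is accurate on the visited policies. Huang et al. [13] characterize the effect of reward-model error at the response level in terms of coverage. In our examples an optimal policy has density at most $1/p$ with respect to the reference, so the exponential cost is not caused by a lack of coverage.

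## 2 Preliminaries

This section fixes the model and states two tools. All logarithms are natural, and proofs are deferred to the Appendix.

**Step-level MDP.** A *task* of horizon $H$ consists of:

- a finite rooted tree with all leaves at depth $H$;
- a reference policy $\pi_{\rm ref}$ that gives positive probability to every available action;
- a reward $R\in\{0,1\}$ at each leaf.

A state is a prefix, $s_0$ is the root, and action $a$ leads from $s$ to $sa$. The accuracy of a policy is $J(\pi)=\mathbb E^\pi[R]$. We write
$$V(s)=\mathbb E^{\rm ref}[R\mid s],\qquad A(s,a)=V(sa)-V(s).$$

**Critic.** A critic $\hat V$ assigns a number in $[0,1]$ to each state. Its *risk* is
$$\mathcal E(\hat V)=\frac1H\sum_{t=1}^H\mathbb E^{\rm ref}\big[\mathrm{kl}\big(V(s_t),\hat V(s_t)\big)\big],$$
where $\mathrm{kl}$ is the binary relative entropy. This is the excess value of the cross-entropy objective in [1] when $\pi_{\rm ref}$ is both generator and completer. Following [1], advantages are estimated by centering over the candidate steps:
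$$\hat A(s,a)=\hat V(sa)-\sum_{a'}\pi_{\rm ref}(a'|s)\hat V(sa').$$

**Advantage rules.** An *advantage rule* is any map $\Gamma$ that takes a positive probability vector $q$ and a vector of $q$-mean zero, returns a probability vector on the same actions, and satisfies $\Gamma(q,0)=q$. It produces the policy
$$\hat\pi(\cdot|s)=\Gamma\big(\pi_{\rm ref}(\cdot|s),\hat A(s,\cdot)\big).$$
No continuity or monotonicity is assumed. Examples include exponential tilting and step-level best-of-$M$ with random tie-breaking. The class also contains their variants with clipped or standardized advantages, or with an advantage-gap filter.

For $p,\varepsilon\in(0,1)$, the best guaranteed accuracy is
$$\mathrm{Acc}^*(p,H,\varepsilon)=\sup_\Gamma\ \inf\ J(\hat\pi).$$
The infimum is over tasks of horizon at most $H$ with $V(s_0)\ge p$, and over critics of risk at most $\varepsilon$. The rule may depend on $p$, $H$ and $\varepsilon$.

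**DAPO.** As in the theory of [1], problem (1.1) is minimized exactly over all policies, and $\nu(\cdot|s)$ has full support. The distribution $\nu$ may depend on the state in any way.

**Lemma 2.1.** *Problem (1.1) has a unique solution $\hat\pi$, and*
$$\hat\pi(a|s)\le\pi_{\rm ref}(a|s)\,e^{\hat A(s,a)/\beta}.\tag{2.1}$$
*The map from $\hat A(s,\cdot)$ to $\log(\hat\pi/\pi_{\rm ref})(\cdot|s)$ is $(1/\beta)$-Lipschitz in $L^2(\nu(\cdot|s))$.*

Inequality (2.1) is implicit in the multiplier argument of [1]. It shows that DAPO returns $\pi_{\rm ref}$ when the advantages vanish. Hence DAPO with $\nu=\pi_{\rm ref}$ is an advantage rule. We write $\mathrm{Acc}^{\rm DAPO}\le \mathrm{Acc}^*$ for its guaranteed accuracy, optimized over $\beta$.

**Perturbation lemma.** Let $\pi^+$ and $\hat\pi$ be the policies that a rule produces from $V$ and from $\hat V$. Let
$$W=\prod_{t<H}\frac{\pi^+(a_t|s_t)}{\pi_{\rm ref}(a_t|s_t)}.$$

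**Lemma 2.2.** *Suppose that for every $q$ the map $A\mapsto\log(\Gamma(q,A)/q)$ is finite and $\kappa$-Lipschitz in $L^2(q)$. If $\mathcal E(\hat V)\le\varepsilon$ and $\mathbb E^{\rm ref}[W^\gamma]\le e^{(\gamma-1)D}$ for some $\gamma\in(1,2]$, then*
$$J(\hat\pi)\ge J(\pi^+)-\big(\tfrac12\kappa^2H^2e^{D}\varepsilon\big)^{1-1/\gamma}.$$

## 3 Limits of Advantage Rules

Section 3.1 constructs the hard task, and Section 3.2 gives guarantees for two updates. Section 3.3 combines them.

### 3.1 Hard Task

Fix integers $1\le k<n$ and $T\ge1$, and a real number $\ell\ge2$.

**The ruin task.** The horizon is $T+2$. In each of the first $T$ steps, the reference chooses $a_t\in\{-1,+1\}$ uniformly. These actions drive a walk absorbed at $0$ and $n$:
$$X_0=k,\qquad X_{t+1}=X_t+a_t\,\mathbf 1\{0<X_t<n\}.$$
The next action $a_T$ is uniform on $\{0,\dots,n-1\}$, and the last step has a single action. The reward is $R=\mathbf 1\{a_T<X_T\}$. Since $X$ is a martingale under the reference, $V(s_t)=X_t/n$ for $t\le T$. The reference accuracy is therefore $k/n$.

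**The critic.** Define the stopping time
$$\tau=\min\big\{t:\ X_t\in\{0,n\}\ \text{ or }\ X_t-k>\sqrt{2\ell t}\ \text{ or }\ t=T\big\},$$
and the event $B=\{0<X_\tau<n\}$. Set $\hat V(s_t)=1/2$ if $B$ occurs and $\tau<t\le T+1$. Set $\hat V=V$ at all other states, including all terminal states. We call $s_t$ *live* if $t<\tau$.

**Lemma 3.1.** *The critic satisfies*
$$\mathcal E(\hat V)\le\mathbb P^{\rm ref}(B)\le\delta:=Te^{-\ell}+4^{-\lfloor T/n^2\rfloor}.$$
*Moreover, $\hat A(s,\pm1)=\pm1/n$ at live states, and $\hat A=0$ at all other nonterminal states.*

In particular, $\delta\le\varepsilon$ for the choice
$$T=n^2\lceil\log(2/\varepsilon)\rceil,\qquad \ell=\log(2T/\varepsilon).\tag{3.1}$$

An advantage rule receives the same input at every live state, so it gives the walk a constant drift $b$. Informally, a walk with a small positive drift escapes $0$ with probability about $2bk$. It then crosses the boundary $\sqrt{2\ell t}$ at a height of about $2\ell/b$, and there the critic stops helping. The product of these two quantities is $4\ell k$, which does not depend on $b$.

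The next lemma makes this precise and allows the drift to vary slightly. Put
$$N=4\ell+2\log\ell,\qquad U=\frac{\ell}{\ell-1}\Big[1-\Big(1-\frac Nn\Big)_+^{k}+\frac{4k}{n}\Big].$$

**Lemma 3.2.** *Let $d(s)=\pi(+1|s)-\pi(-1|s)$ be the drift of a policy $\pi$. Suppose that there is $b\in(0,1]$ such that:*

1. *$(1-b)\,d(s)\le b$ at every live state;*
2. *if $b>N/(2n)$, then $d(s)\ge b$ at every live state.*

*Then $\mathbb E^\pi[X_\tau]/n\le U$.*

**Theorem 3.3 (Barrier).** *On the ruin task with the critic above, every advantage rule satisfies*
$$J(\hat\pi)\le U\le\frac{\ell}{\ell-1}\,(4\ell+2\log\ell+4)\,J(\pi_{\rm ref}).$$
*The same bound holds for DAPO with every $\beta>0$ and every state-dependent $\nu$ of full support.*

**Remark 3.1 (Balanced data).** Liu et al. balance correct and incorrect solutions when training the critic. If the training trajectories have density at most $C$ with respect to the reference, our critic has risk at most $C\delta$ on them. An equal mixture of correct and incorrect trajectories has $C\le1/p$ when the reference accuracy is $p\le1/2$. Balancing therefore adds at most $\log(1/p)$ to $\ell$.

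**Remark 3.2 (Step-dependent rules).** Suppose that the rule also depends on the step index $t$, and let $d_t$ be its drift on the live input. The $n$ intervals $[-1,1/n]$ and $[1/(j+1),1/j]$, $1\le j<n$, cover $[-1,1]$. Among the first $nT$ indices, some $T$ have their drifts in one interval. Run the walk at those indices and offer a single action at the others. Lemma 3.2 applies with $b=1/n$ or $b=1/(j+1)$. The bound $U$ thus holds at horizon $nT+2$, on a task that now depends on the rule.

### 3.2 Matching Updates

We first extend the guarantee of DAPO to a learned critic.

**Theorem 3.4.** *On any task of horizon at most $H$ with $V(s_0)\ge p$, and for any critic of risk at most $\varepsilon$, DAPO with $\nu=\pi_{\rm ref}$ satisfies*
$$J(\hat\pi)\ge1-(1-p)e^{-p/\beta}-\frac H\beta\sqrt{e^{1/\beta}\varepsilon}.$$

This permits $1/\beta$ up to about $\log(1/\varepsilon)$. To gain the remaining factor of 4, define the *Bernoulli rule* with parameter $\theta>0$ by
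$$\hat\pi(a|s)\propto\pi_{\rm ref}(a|s)\,g\big(\theta\hat A(s,a)\big),\qquad g(x)=\frac{x}{1-e^{-x}},\quad g(0)=1.\tag{3.2}$$

With an exact critic, this rule has accuracy exactly $(1-e^{-\theta V(s_0)})/(1-e^{-\theta})$ on every task. Its Rényi divergence of order $\gamma\in(1,2]$ from the reference is at most $\gamma\theta/4$, whatever the horizon. Both facts are proved in Appendix A.7.

Up to reflection, $g$ is the Bernoulli function of the Scharfetter–Gummel scheme [14]. The accuracy formula has the form of Kimura's fixation probability [15].

**Theorem 3.5.** *Under the assumptions of Theorem 3.4 on the task and critic, the Bernoulli rule satisfies, for every $\gamma\in(1,2]$,*
$$J(\hat\pi)\ge1-e^{-\theta p}-\big(2\theta^2H^2e^{\gamma\theta/4}\varepsilon\big)^{1-1/\gamma}.$$

### 3.3 Theoretical Analysis

We can now state the main result. Part (a) covers polynomially small critic errors, and part (b) gives the sharp constant for smaller errors.

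**Theorem 3.6 (Optimal guaranteed accuracy).**

*(a) Suppose that $p\le1/2$, $H\ge p^{-2}\lceil\log(2/\varepsilon)\rceil+2$ and $\varepsilon\le(p/H)^8$. Then both $\mathrm{Acc}^*$ and $\mathrm{Acc}^{\rm DAPO}$ are*
$$\Theta\big(\min\{1,\ p\log(1/\varepsilon)\}\big),$$
*with absolute constants.*

*(b) Along any sequence of parameters with $H\ge p^{-4}$ and $\log(1/\varepsilon)/\log H\to\infty$,*
$$\mathrm{Acc}^*=(1+o(1))\,(1-\varepsilon^{4p}),\qquad \mathrm{Acc}^{\rm DAPO}\ge(1-o(1))\,(1-\varepsilon^{p}).$$

For example, let $p\to0$ and $H=\lceil p^{-4}\rceil$. The largest critic risk at which some advantage rule guarantees accuracy $1/2$ is then $2^{-(1+o(1))/(4p)}$.

The critic of Section 3.1 only limits the gain. A critic that misranks actions on a rare set can also destroy the monotonic improvement proved in [1].

**Theorem 3.7 (Failure of monotonic improvement).** *Let $0<\beta\le1/8$ and $m=\lfloor1/(8\beta)\rfloor$. There are a task of horizon $m+2$ with $J(\pi_{\rm ref})=1/2$, and a critic of risk at most $e^{-m/8}$, on which DAPO with any $\nu$ of full support has*
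$$J(\hat\pi)\le2e^{-m/16}.$$

Consider reference accuracy $1/2$, horizons up to $1/\beta$ and $\nu=\pi_{\rm ref}$. Theorems 3.4 and 3.7 show that, as $\beta\to0$, the largest critic risk at which DAPO is guaranteed to improve the accuracy is $e^{-\Theta(1/\beta)}$.

## 4 Comparison with the Value-Proportional Update

The barrier disappears if the update keeps the level of the critic. The known *value-proportional update* [7, 8] is
$$\hat\pi(a|s)\propto\pi_{\rm ref}(a|s)\,\hat V(sa),\tag{4.1}$$
with $\hat\pi=\pi_{\rm ref}$ where the normalizer vanishes. It is not an advantage rule, because adding a constant to the critic changes it. The following bound is a standard chain-rule calculation, included for comparison.

**Proposition 4.1.** *Under the assumptions of Theorem 3.4 on the task and critic, update (4.1) satisfies $J(\hat\pi)\ge e^{-H\varepsilon/p}$.*

The gap between the two kinds of update persists when the critic is learned from data. A *labelled rollout* is a reference trajectory together with the exact values of all visited states and their children. These labels are noiseless versions of the Monte Carlo labels in [1].

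**Theorem 4.2 (Rollout complexity).** *For every sufficiently large $n$ there is a family of at most $e^{n^3}$ tasks with a common tree and reference policy, horizon $n^3+2$ and reference accuracy $1/n$. The set $\mathcal F$ of their value functions has the following properties.*

*(a) Let any learner choose $\hat V\in\mathcal F$ from at most $e^{n/20}$ labelled rollouts. The trajectories may be dependent, provided that their joint law is the same for all tasks. Apply any fixed advantage rule, or DAPO with any fixed $\beta$ and $\nu$. Then $\mathbb E[J(\hat\pi)]\le1/2$ on some task of the family.*

*(b) Choose any $\hat V\in\mathcal F$ that agrees with $200n^4$ independent labelled rollouts, and apply (4.1). On every task of the family, $J(\hat\pi)\ge0.99$ with probability at least $0.99$.*

The dependence allowed in (a) includes reference completions that branch from a shared reference prefix.

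## 5 Discussion, Limitations, and Future Work

With an exact critic, advantages suffice for policy improvement. With an offline critic, passing from values to advantages discards information that is needed to stay near the training distribution. In the regimes of Theorem 3.6, no other advantage rule improves on the worst-case accuracy of tuned DAPO by more than a constant factor. A rule that uses the value level can tolerate exponentially larger critic errors.

The results have several limitations. First, they are worst-case statements. The ruin task has many small steps, and the constants in Theorem 3.7 are not optimized, so neither contradicts the experiments in [1]. Second, we analyze exact state-wise updates and do not model the generalization of a neural actor. Third, the barrier concerns a single critic. Theorem 3.4 can be applied again after retraining the critic on the updated policy, and we prove no lower bound on the number of such rounds. Finally, the constant for DAPO itself is only shown to lie between 1 and 4.

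# Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

Write $q=\pi_{\rm ref}(\cdot|s)$ and $x=\hat A(s,\cdot)/\beta$. The set $\mathcal K=\{u:\mathbb E_q[e^u]\le1\}$ is closed and convex. Its boundary $\{u:\mathbb E_q[e^u]=1\}$ consists of the log ratios of the policies with finite loss.

Since $\mathbb E_q[x]=0$, Jensen's inequality gives $\mathbb E_q[e^x]\ge1$, so $x$ is not interior to $\mathcal K$. The $L^2(\nu)$ projection $u$ of $x$ onto $\mathcal K$ therefore lies on the boundary, and it gives the unique solution of (1.1).

The coordinatewise minimum $\min(u,x)$ also lies in $\mathcal K$ and is at least as close to $x$. Uniqueness gives $u\le x$, which is (2.1). The Lipschitz claim holds because projection onto a closed convex set is nonexpansive. ∎

### A.2 Proof of Lemma 2.2

All expectations are under the reference. Let $\hat W$ be the likelihood ratio of $\hat\pi$, and let $\Delta=\log W-\log\hat W$, a sum of $H$ terms. At each state, $A(s,a)-\hat A(s,a)$ is the centered version of $V(sa)-\hat V(sa)$, so its $L^2$ norm is no larger. Cauchy–Schwarz, the Lipschitz assumption and Pinsker's inequality give
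$$\mathbb E[\Delta^2]\le H\kappa^2\sum_{t=1}^H\mathbb E\big[(V(s_t)-\hat V(s_t))^2\big]\le\tfrac12\kappa^2H^2\varepsilon.$$
By Hölder's inequality and $\gamma/(\gamma-1)\ge2$,
$$J(\pi^+)-J(\hat\pi)=\mathbb E\big[RW(1-e^{-\Delta})\big]\le\mathbb E\big[W\min(1,|\Delta|)\big]\le\mathbb E[W^\gamma]^{1/\gamma}\,\mathbb E[\Delta^2]^{1-1/\gamma}.$$
Substituting the two moment bounds completes the proof. ∎

### A.3 Proof of Lemma 3.1

The critic is exact along trajectories outside $B$, and $\mathrm{kl}(v,1/2)\le\log2<1$. Hence $\mathcal E(\hat V)\le\mathbb P^{\rm ref}(B)$.

On $B$, at least one of two events occurs.

- For some $1\le t\le T$ we have $\sum_{i<t}a_i>\sqrt{2\ell t}$. By Hoeffding's inequality this has probability at most $Te^{-\ell}$.
- The walk is not absorbed by time $T$. From level $x$ the expected absorption time is $x(n-x)\le n^2/4$, so each block of $n^2$ steps is survived with conditional probability at most $1/4$. This event has probability at most $4^{-\lfloor T/n^2\rfloor}$.

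The critic is exact at both children of a live state, which gives $\hat A=\pm1/n$. Now consider $s_t$ with $\tau\le t\le T$. On $B$, all its children have critic value $1/2$. Outside $B$, they all have the value $X_\tau/n\in\{0,1\}$. At depth $T+1$ there is only one action. In each case $\hat A=0$. ∎

### A.4 Proof of Lemma 3.2

If $N\ge n$, then $U\ge1$ and there is nothing to prove. Assume $N<n$, and set
$$b_0=\frac N{2n},\qquad r=(1-2b)_+,\qquad F(b)=1-(1-2b)_+^k.$$
All expectations are under $\pi$, and $0^0=1$.

We first show that $\mathbb E[1-r^{X_\tau}]\le F(b)$. This is trivial if $r=0$. Otherwise, condition 1 is equivalent to $\pi(-1|s)\ge r\,\pi(+1|s)$. At every live state,
$$\pi(+1|s)\,r+\frac{\pi(-1|s)}{r}-1=(1-r)\Big(\frac{\pi(-1|s)}r-\pi(+1|s)\Big)\ge0.$$
Thus $r^{X_{t\wedge\tau}}$ is a submartingale, which proves the claim.

The function $x\mapsto1-r^x$ is concave and nondecreasing on $[0,\infty)$, and it vanishes at $0$. Hence, for every $y>0$,
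$$\mathbb P(X_\tau\ge y)\le\frac{\mathbb E[\min(X_\tau,y)]}{y}\le\frac{F(b)}{1-r^y}.\tag{A.1}$$

*Case $b\le b_0$.* Taking $y=n$ in (A.1) gives
$$\frac{\mathbb E[X_\tau]}n\le\frac{1-r^k}{1-r^n}=\frac{\sum_{0\le i<k}r^i}{\sum_{0\le i<n}r^i}.$$
The right side is nonincreasing in $r$, and $r\ge1-N/n$. It is therefore at most $F(b_0)/(1-e^{-N})$. This is at most $U$ because $e^{-N}\le1/\ell$.

*Case $b>b_0$.* Put
$$m=\mathbb E[X_\tau],\qquad y=k+1+\frac{\log\ell}{2b},\qquad w=\frac{\ell}{\ell-1}F(b).$$
Since $r^y\le e^{-2by}\le1/\ell$, the right side of (A.1) is at most $w$. Condition 2 and optional stopping give $m\ge k+b\,\mathbb E[\tau]$, so $\mathbb E[\tau]\le m/b$.

We have $\tau\ge1$, and $s_{\tau-1}$ is live. Hence $X_\tau\le k+1+\sqrt{2\ell\tau}$. By Cauchy–Schwarz and the AM–GM inequality,
$$\mathbb E[(X_\tau-y)_+]\le\sqrt{\mathbb P(X_\tau\ge y)\cdot2\ell\,\mathbb E[\tau]}\le\sqrt{\frac{2\ell w}{b}\,m}\le\frac{\ell w}{b}+\frac m2.$$
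Adding $\mathbb E[\min(X_\tau,y)]\le wy$ and rearranging gives
$$m\le w\Big(2y+\frac{2\ell}b\Big)=w\Big(2k+2+\frac{nb_0}{b}\Big).$$
The function $F$ is concave with $F(0)=0$, so $F(b)\,b_0/b\le F(b_0)$. Together with $F(b)\le1$ and $2k+2\le4k$, this gives $m/n\le U$. ∎

### A.5 Proof of Theorem 3.3

By Lemma 3.1, each policy under consideration equals the reference from time $\tau$ onward. Hence
$$J(\hat\pi)=\mathbb E^{\hat\pi}[V(s_\tau)]=\mathbb E^{\hat\pi}[X_\tau]/n.$$
It remains to check the conditions of Lemma 3.2.

An advantage rule has the same drift $d$ at all live states. Take $b=d$ if $d>0$. Otherwise take $b=1/n$, which is at most $N/(2n)$.

For DAPO, let $z=1/(\beta n)$. At a live state, (2.1) gives $1+d(s)\le e^z$ and $1-d(s)\le e^{-z}$, whatever $\nu$ is. With $b=1-e^{-z}$, these inequalities read $b\le d(s)\le b/(1-b)$.

The second inequality of the theorem follows from $1-(1-x)_+^k\le kx$ for $x\ge0$. ∎

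### A.6 Proof of Theorem 3.4

Let $p_0=V(s_0)\ge p$. Exact advantages sum to $R-p_0$ along a trajectory, so (2.1) gives $W\le e^{(R-p_0)/\beta}$. Consequently,
$$1-J(\pi^+)=\mathbb E^{\rm ref}[W\mathbf 1\{R=0\}]\le(1-p_0)e^{-p_0/\beta}\le(1-p)e^{-p/\beta}.$$
Also $\mathbb E^{\rm ref}[W^2]\le e^{1/\beta}\,\mathbb E^{\rm ref}[W]=e^{1/\beta}$. By Lemma 2.1, we may apply Lemma 2.2 with $\gamma=2$ and $\kappa=D=1/\beta$. ∎

### A.7 Proof of Theorem 3.5

The classical product formula for $\sinh$ and the partial fraction expansion of $\coth$ give
$$g(x)=e^{x/2}\prod_{j\ge1}\Big(1+\frac{x^2}{c_j}\Big)^{-1}=1+\frac x2+C(x),\qquad C(x)=\sum_{j\ge1}\frac{2x^2}{x^2+c_j}.\tag{A.2}$$
Here $c_j=(2\pi j)^2$, with $\pi$ denoting the circle constant. Directly from the definition,
$$g(x)e^{-x}=g(-x)=g(x)-x.\tag{A.3}$$
At a state $s$, write $q=\pi_{\rm ref}(\cdot|s)$ and $x=\theta A(s,\cdot)$. Since $\mathbb E_q[x]=0$, the normalizer is
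$$Z=\mathbb E_q[g(x)]=1+\mathbb E_q[C(x)]\ge1.$$

*Accuracy with the exact critic.* By (A.3), $\mathbb E_q[g(x)e^{-x}]=Z$. Thus $e^{-\theta V(s_t)}$ is a martingale under $\pi^+$. Since $V(s_H)=R\in\{0,1\}$,
$$J(\pi^+)=\frac{1-e^{-\theta V(s_0)}}{1-e^{-\theta}}\ge1-e^{-\theta p}.$$

*Moments of the likelihood ratio.* Let $c=(\gamma-\sqrt\gamma)/2$. Apply $(1+t)^\gamma\ge1+\gamma t$ to each factor of the product in (A.2). This gives, for all real $x$,
$$g(x)^\gamma e^{-cx}\le g(\sqrt\gamma\,x).$$
The series in (A.2) gives $C(\sqrt\gamma\,x)\le\gamma C(x)$. Therefore
$$\mathbb E_q\big[g(x)^\gamma e^{-cx}\big]\le1+\gamma(Z-1)\le Z^\gamma.$$
Dividing by $Z^\gamma$ and conditioning step by step yields
$$\mathbb E^{\rm ref}\big[W^\gamma e^{-c\theta(R-V(s_0))}\big]\le1.$$
Hence $\mathbb E^{\rm ref}[W^\gamma]\le e^{c\theta}$. Since
$$\frac{c}{\gamma-1}=\frac{\sqrt\gamma}{2(\sqrt\gamma+1)}\le\frac\gamma4,$$
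the moment condition of Lemma 2.2 holds with $D=\gamma\theta/4$.

*Lipschitz constant.* We have $1/g(x)=\int_0^1e^{-tx}\,dt$. So $(\log g)'$ is a weighted mean of $t\in[0,1]$, and it lies in $[0,1]$. In particular $g'\ge0$. By (A.3), $g'(x)+g'(-x)=1$, so $g'\le1$.

Let $x$ and $\hat x$ be centered vectors with normalizers $Z,\hat Z\ge1$. Then
$$|\log Z-\log\hat Z|\le|Z-\hat Z|\le\|x-\hat x\|_{L^2(q)}.$$
The log ratio $\log g(\theta A)-\log Z$ is therefore $2\theta$-Lipschitz in $A$. Lemma 2.2 with $\kappa=2\theta$ completes the proof. ∎

### A.8 Proof of Theorem 3.6

Write $L=\log(1/\varepsilon)$.

*Part (a), upper bound.* Use the ruin task with $k=1$, $n=\lfloor1/p\rfloor$ and the parameters (3.1). Its horizon is at most $H$, and its reference accuracy lies in $[p,2p]$. Also $2\le\ell\le\log(2H/\varepsilon)\le2L$. Theorem 3.3 gives $\mathrm{Acc}^*=O(Lp)$, and trivially $\mathrm{Acc}^*\le1$.

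*Part (a), lower bound.* The assumptions give $H\ge6$, and hence $L\ge8\log12>19$. Take $1/\beta=L/2$ in Theorem 3.4. The error term is
$$\tfrac L2H\varepsilon^{1/4}\le\tfrac L2e^{-L/8}\,p\le p.$$
For $p\le1/2$ we have $1-e^{-Lp/2}\ge1-e^{-9p}\ge3p/2$. Therefore
$$\mathrm{Acc}^{\rm DAPO}\ge\tfrac13\big(1-e^{-Lp/2}\big)=\Omega(\min\{1,Lp\}).$$

*Part (b), lower bounds.* The integer $H$ is at least 2, so $L\to\infty$. Also $\log(1/p)\le\log H=o(L)$. Fix $\gamma\in(1,2]$ and take $\theta=4L/\gamma^2$ in Theorem 3.5. The error term is
$$\big(2\theta^2H^2e^{-(1-1/\gamma)L}\big)^{1-1/\gamma}=e^{-\Omega(L)}=o(p).$$
By concavity,
$$1-e^{-\theta p}\ge\gamma^{-2}(1-\varepsilon^{4p}),\qquad 1-\varepsilon^{4p}\ge p(1-\varepsilon^4).$$
Thus $\liminf\mathrm{Acc}^*/(1-\varepsilon^{4p})\ge\gamma^{-2}$, and we let $\gamma\downarrow1$.

For DAPO, take $1/\beta=L/\gamma$ in Theorem 3.4. The error term is at most $LHe^{-(1-1/\gamma)L/2}=o(p)$. The main term is at least $\gamma^{-1}(1-\varepsilon^p)$, and $1-\varepsilon^p\ge p(1-\varepsilon)$. Again let $\gamma\downarrow1$.

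*Part (b), upper bound.* By passing to subsequences, we may assume that $Lp\to\infty$ or that $Lp$ is bounded. In the first case $1-\varepsilon^{4p}\to1$, and the claim is trivial.

In the second case $p\to0$. Use the ruin task with
$$k=\lceil p^{-1/4}\rceil,\qquad n=\lfloor k/p\rfloor$$
and the parameters (3.1). Then $p\le k/n=(1+o(1))p$. Moreover $T=O(p^{-7/2})$, so eventually $T+2\le H$.

It follows that $\ell=(1+o(1))L$ and $N=(4+o(1))L$. Since $N/n=O(1/k)\to0$,
$$1-(1-N/n)^k=1-e^{-(4+o(1))Lp}=(1+o(1))(1-\varepsilon^{4p}).$$
Finally, $4k/n=o(Lp)$, and $Lp=O(1-\varepsilon^{4p})$ because $Lp$ is bounded. Theorem 3.3 gives
$$\mathrm{Acc}^*\le U=(1+o(1))(1-\varepsilon^{4p}).\qquad∎$$

### A.9 Proof of Theorem 3.7

The reference first takes $m$ uniform actions $a_t\in\{-1,+1\}$. Put
$$v=\frac12+\frac1{4m}\sum_{t<m}a_t\in\Big[\frac14,\frac34\Big].$$
It then chooses *win* with probability $v$ and *lose* otherwise. The last step has a single action, and the reward is 1 exactly when *win* was chosen. The reference accuracy is $1/2$.

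Let $G$ be the event that at most $m/4$ of the first $m$ actions equal $-1$. On $G$, the critic at depth $m+1$ reports $1/4$ after *win* and $3/4$ after *lose*. It is exact everywhere else. By Hoeffding's inequality, its risk is
$$\frac{\log4}{m+2}\,\mathbb P^{\rm ref}(G)\le e^{-m/8}.$$

In each of the first $m$ steps, (2.1) gives
$$\hat\pi(-1|s)\le\tfrac12e^{-1/(4m\beta)}\le\tfrac12e^{-2}<0.07.$$
The number of actions equal to $-1$ is therefore stochastically dominated by $\mathrm{Bin}(m,0.07)$. Hoeffding's inequality gives
$$\mathbb P^{\hat\pi}(G^c)\le e^{-2m(0.18)^2}\le e^{-m/16}.$$
On $G$, the estimated advantage of *win* is $-(1-v)/2\le-1/8$. By (2.1), DAPO chooses it with probability at most $e^{-1/(8\beta)}\le e^{-m}$. Hence $J(\hat\pi)\le e^{-m/16}+e^{-m}\le2e^{-m/16}$. ∎

### A.10 Proof of Proposition 4.1

Finite risk implies that $\hat V>0$ at every nonroot state where $V>0$. Let $\mathbb P^*$ be the reference law conditioned on $R=1$. It visits $s$ with probability $\mathbb P^{\rm ref}(s)V(s)/V(s_0)$, and its policy is $\pi^*(a|s)=\pi_{\rm ref}(a|s)V(sa)/V(s)$.

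Fix $s$ with $V(s)>0$. Let $q=\pi_{\rm ref}(\cdot|s)$ and $\bar V=\mathbb E_q[\hat V(sa)]$. Then
$$\begin{aligned}V(s)\,\mathrm{KL}\big(\pi^*(\cdot|s),\hat\pi(\cdot|s)\big)&=\mathbb E_q\Big[V(sa)\log\frac{V(sa)}{\hat V(sa)}\Big]+V(s)\log\frac{\bar V}{V(s)}\\&\le\mathbb E_q\Big[V(sa)\log\frac{V(sa)}{\hat V(sa)}+\hat V(sa)-V(sa)\Big]\\&\le\mathbb E_q\big[\mathrm{kl}(V(sa),\hat V(sa))\big].\end{aligned}$$
The two inequalities use $\log x\le x-1$ and $(1-v)\log\frac{1-v}{1-w}\ge w-v$.

The chain rule now gives $\mathrm{KL}(\mathbb P^*,\mathbb P^{\hat\pi})\le H\varepsilon/p$. Data processing for the event $\{R=1\}$ gives $\log(1/J(\hat\pi))\le H\varepsilon/p$. ∎

### A.11 Proof of Theorem 4.2

Start from the ruin task with $k=1$, $T=n^3$ and $\ell=n/10$. For each
$$\xi=(\xi_0,\dots,\xi_T)\in\{-1,+1\}^T\times\{0,\dots,n-1\},$$
define a task by making two changes:

- At times $\tau\le t<T$, an unabsorbed walk moves by $\xi_ta_t$.
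- The reward is $\mathbf 1\{((a_T+\xi_T)\bmod n)<X_T\}$.

There are $n2^T\le e^{n^3}$ tasks. In each of them $V_\xi(s_t)=X_t/n$ for $t\le T$. The time $\tau$, the level $X_\tau$ and the event $B$ do not depend on $\xi$. Neither do the labels of a rollout outside $B$.

*Part (a).* Draw $\xi$ uniformly, and let $M\le e^{n/20}$ be the number of rollouts. Run a second copy of the learner on the same trajectories and random seed, but with the labels of the original ruin task. The two copies return the same critic unless some trajectory lies in $B$. This has probability at most $M\delta$.

Let $\tilde\pi$ be the policy produced by the second copy. It is independent of $\xi$. Condition on $\tilde\pi$ and on a full action sequence drawn from it. The signs $\xi_ta_t$ for $\tau\le t<T$, and the residue $(a_T+\xi_T)\bmod n$, are then independent and uniform. The conditional expected reward is therefore $X_\tau/n$.

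Every member of $\mathcal F$ gives advantages $\pm1/n$ at live states. As in Section A.5, Lemma 3.2 applies to $\tilde\pi$. The accuracy of the first copy, averaged over $\xi$ and the data, is thus at most
$$U+M\delta\le\frac{\ell}{\ell-1}\cdot\frac{4\ell+2\log\ell+4}{n}+e^{n/20}\big(n^3e^{-n/10}+4^{-n}\big).$$
The right side tends to $0.4$. For large $n$, some $\xi$ has expected accuracy at most $1/2$.

*Part (b).* We use the Occam argument of [16]. Call a critic *bad* if it disagrees with the labels of a reference rollout with probability greater than $1/(100n)$. The probability that some bad member of $\mathcal F$ agrees with all $200n^4$ rollouts is at most $e^{n^3}e^{-2n^3}\le0.01$.

Suppose that $\hat V$ is not bad. Consider a successful trajectory whose labels agree with $\hat V$. Along it, the likelihood ratio of (4.1) with respect to the reference is
$$\prod_{t<H}\frac{V(s_{t+1})}{V(s_t)}=n.$$
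Such trajectories have total reference probability at least $1/n-1/(100n)$. Hence $J(\hat\pi)\ge0.99$. ∎
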